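# What Genetic Programming with Single Weight Flips Can Learn

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Which classes of functions can genetic programming learn if mutation only flips one random weight? We answer this question for the hill climber of Kötzing, Neumann and Spöhel, for Boolean targets, arbitrary unknown distributions and arbitrary representations of polynomial size. With uniform initialization and a fresh sample in each generation, it learns exactly the classes that embed efficiently into large-margin halfspaces. This is strictly more than is evolvable in Valiant's model with Boolean loss, although that model permits any polynomial-time mutation. If the initial weights are drawn with a biased coin, the algorithm learns exactly the statistical query learnable classes. If one training set is kept throughout the run, it learns exactly the PAC learnable classes. All three results also hold for straight-line programs in which every coefficient is random and subject to mutation.

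**Categories and Subject Descriptors:** F.2 [Theory of Computation]: Analysis of Algorithms and Problem Complexity

**Keywords:** Genetic Programming, PAC Learning, Statistical Queries, Evolvability, Margin Complexity

## 1. INTRODUCTION

Kötzing, Neumann and Spöhel [15] began the runtime analysis of genetic programming (GP) in the PAC framework [20]. They observed that the general results on evolvability [21, 9] let mutation perform an arbitrary polynomial-time computation, and asked which classes remain learnable with simple operators. Their algorithm starts from random ±1 weights, flips one weight per generation, and keeps the offspring if it is no worse on a fresh sample. They proved that it learns linear functions with ±1 coefficients under the uniform distribution. Later analyses treated other particular classes, notably conjunctions and disjunctions under the uniform distribution [8], and gave negative results for parity (see Lissovoi and Oliveto [16] for a survey).

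More is known for unrestricted mutation. Feldman [9] showed that evolvability with Boolean loss is equivalent to learning from correlational statistical queries, and that its weak distribution-independent form is governed by margin complexity. Even conjunctions are not evolvable distribution-independently in that model [11]. Real-valued hypotheses and nonlinear losses give large-margin halfspaces [11] and, with a programmed mutation operator, all statistical query (SQ) learnable classes [10]. Meyerson et al. [18] showed that an expressive encoding lets one application of a simple operator to prepared parents imitate any offspring distribution. None of these results determines what a run with blind mutations can learn from a random start.

We determine this exactly. We keep the algorithm of [15] and let the representation, that is, the map from weights to classifiers, depend on the class. This follows the approach that Abbe and Sandon [2] and Abbe et al. [1] took for gradient descent. Table 1 states the results.

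| | uniform initialization | biased initialization |
|---|---|---|
| **fresh samples** | large margin (Theorem 9) | SQ (Theorem 6) |
| **fixed training set** | PAC (Theorem 11) | PAC (Theorem 11) |

**Table 1:** The classes learnable in polynomial time under all distributions.

The upper left entry is the setting of [15]. There, the learnable targets are precisely the signs of the ±1 linear functions studied in [15], taken over a polynomial list of features. The entries differ on familiar classes:

$$\text{evolvable}\ \subsetneq\ \text{large margin}\ \subsetneq\ \text{SQ}\ \subsetneq\ \text{PAC},$$

with conjunctions, decision lists and parities as the respective witnesses.

The main obstacle is that every flip is as likely as its reversal and ties are accepted, so information stored in the genotype decays. A biased start gives a direction of time, which we use to count rejected mutations. A uniform start gives none, and this leads to the lower bound. For large-margin classes, however, sampling noise can drive a ratchet that creates a bias. On a fixed training set, we use some of the examples to hold in place what has been learned about the others.

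Section 2 defines the model, and Section 3 studies comparisons on random samples. Sections 4 and 5 treat fresh samples, and Section 6 treats fixed training sets. Section 7 transfers the results to straight-line programs.

## 2. PROBLEM AND ALGORITHMS

Let $X=\{0,1\}^n$. A class $C$ specifies, for each $n$, a set of targets $f:X\to\{-1,1\}$ of polynomial description length. Examples $(x,f(x))$ are drawn from an unknown distribution $D$ on $X$. For a hypothesis $h:X\to\{-1,1\}$ let

$$\operatorname{err}(h)=P_D(h\ne f),\qquad \operatorname{cor}(h)=E_D[fh]=1-2\operatorname{err}(h).$$

We call $h$ *good* if $\operatorname{err}(h)\le\varepsilon$.

A *representation* is a Boolean circuit $H(w,x)$. It assigns the deterministic hypothesis $h_w=H(w,\cdot)$ to each genotype $w\in\{-1,1\}^N$.

**Algorithm 1:** GP with single weight flips.

```
input: representation H, sample size z, bias β in [0,1)
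choose w_1,...,w_N in {-1,1} independently, each with mean β
(fixed training set only) draw a sample S of z examples
repeat
    obtain w' from w by flipping one uniformly chosen weight
    (fresh samples only) draw a new sample S of z examples
    if h_w' makes at most as many mistakes on S as h_w then w <- w'
```

The case of $\beta=0$ and fresh samples is the algorithm of [15], since the absolute error of a ±1 classifier is twice its number of mistakes. As in [15], the *learning time* is a first hitting time: the number of generations until $h_w$ is good. A validation sample can identify a comparably accurate hypothesis among those visited.

Fix $\beta$ and one of the two sampling rules. We call $C$ *GP-learnable* if a randomized polynomial-time algorithm, given $n,\varepsilon,\delta$, outputs a representation and polynomially bounded $z,T$ such that, for all $f\in C$ and all $D$, the learning time is at most $T$ with probability at least $1-\delta$. Polynomial always means polynomial in $n,1/\varepsilon,1/\delta$. The construction sees neither $f$ nor $D$ nor any examples. We assume $\varepsilon,\delta\le1/4$. By rescaling, it suffices to achieve failure probability $O(\delta)$.

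PAC and SQ learnability are meant distribution-free and in polynomial time. An SQ learner [14] may be assumed to ask for probabilities $P_D(x\in A,\ f(x)=y)$, where $A$ is given by a circuit. It receives them up to an inverse polynomial tolerance $\tau$. Whenever a learner is built into a circuit, we fix its random bits and cut it off at its time bound.

Features $\phi_1,\dots,\phi_d:X\to\{-1,1\}$ *represent* $f$ if there are $v_i\in\{-1,1\}$ with

$$f(x)\sum_{i=1}^d v_i\phi_i(x)\ge1\quad\text{for all }x\in X. \tag{1}$$

We call $C$ a *large-margin class* if a randomized algorithm outputs, in time polynomial in $n$ and $1/\delta$, a list of circuits that represents any given $f\in C$ with probability at least $1-\delta$. Taking expectations in (1) shows that, for every $D$, some $\pm\phi_i$ has correlation at least $1/d$.

## 3. PROPERTIES OF SAMPLED COMPARISONS

Let $a_z(h,h')$ be the probability that offspring $h'$ replaces parent $h$ on a fresh sample of size $z$.

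**LEMMA 1.** $|a_z(h,h')-a_z(h',h)|\le z\,|\operatorname{err}(h)-\operatorname{err}(h')|$.

PROOF. On a random example let $\xi=\mathbf 1[h\ne f]-\mathbf 1[h'\ne f]$. The total variation distance between $\xi$ and $-\xi$ is $|P(\xi=1)-P(\xi=-1)|=|\operatorname{err}(h)-\operatorname{err}(h')|$. The two acceptance probabilities are the probabilities that $z$ independent copies of $\xi$, respectively of $-\xi$, have a nonnegative sum. □

Our constructions for fresh samples use $z=1$. In this case

$$a_1(h,h')=1-P_D(h=f,\ h'\ne f)\ge\operatorname{err}(h). \tag{2}$$

For $0<\kappa\le\varepsilon$, the *$\kappa$-lifted process* accepts with probability $\max\{a_1(h,h'),\kappa\}$. By (2), it agrees with Algorithm 1 until a good hypothesis is reached. It therefore has the same learning time, and we may analyze it instead.

The following fact is standard.

**LEMMA 2.** *Let $P$ be the transition matrix of a finite irreducible Markov chain. Let $r$ be a function on its states with values in an interval of length 1 and stationary mean $\bar r$. There is a function $\psi$ with $P\psi-\psi=\bar r-r$ whose absolute value is at most the largest expected hitting time.*

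PROOF. Let $\psi(s)$ be the expected sum of $r-\bar r$ along the chain started at $s$, before it hits a fixed state $s_0$. A first-step decomposition gives the equation for $s\ne s_0$. It then holds at $s_0$ because both sides have stationary mean zero. □

We next show that rejection rates reveal acceptance probabilities. Label each state of $\{0,1\}^2$ with $h$ or $h'$, and propose flips of the two coordinates equally often. Accept a move from $h$ to $h'$ with probability $a$, a move from $h'$ to $h$ with probability $a'$, and all other moves with probability 1. This chain is reversible, with stationary weights proportional to $a'$ on $h$-states and to $a$ on $h'$-states.

In the *first labeling*, the $h'$-states are $01$ and $10$. In the *second labeling*, the only $h'$-state is $00$. With $s=1/a$ and $s'=1/a'$, the stationary probabilities that a proposal is rejected are

$$R_1=\frac{a+a'-2aa'}{a+a'}=\frac{s+s'-2}{s+s'},\qquad R_2=\frac{a+a'-2aa'}{a+3a'}=\frac{s+s'-2}{3s+s'}.$$

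**LEMMA 3.** *Let $a,a'\in[\kappa,1]$ and $\eta=\kappa^5/42$. Given $R_1$ and $R_2$ up to error $\eta$, one can compute $a$ up to error $\kappa$ in time polynomial in $1/\kappa$.*

PROOF. Both rates are 1-Lipschitz functions of $(s,s')\in[1,1/\kappa]^2$ in the maximum norm. On a grid of mesh $\eta$, choose the point $(\hat s,\hat s')$ whose rates $\hat R_1,\hat R_2$ best match the given values in that norm. Then $|R_i-\hat R_i|\le\xi:=3\eta$.

Put $\sigma=s+s'$ and $\hat\sigma=\hat s+\hat s'$. From $R_1=1-2/\sigma$ we get $|\sigma-\hat\sigma|\le2\xi/\kappa^2$. Subtracting $\hat\sigma-2=\hat R_2(\hat\sigma+2\hat s)$ from $\sigma-2=R_2(\sigma+2s)$ gives

$$2R_2|s-\hat s|\le|\sigma-\hat\sigma|+4\xi/\kappa\le6\xi/\kappa^2.$$

Since $R_2\ge(\sigma-2)\kappa/4$, we obtain $(\sigma-2)|s-\hat s|\le12\xi/\kappa^3$. Moreover $s-1\in[0,\sigma-2]$ and $\hat s-1\in[0,\hat\sigma-2]$, so $|s-\hat s|\le\sigma-2+2\xi/\kappa^2$. Multiplying by $|s-\hat s|$, which is at most $1/\kappa$, yields $|s-\hat s|^2\le14\xi/\kappa^3=\kappa^2$. Thus $|a-1/\hat s|\le\kappa$. □

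Finally, noisy selection can prefer one direction around a cycle. A *ring* is a triple $(h_0,h_1,h_2)$ of hypotheses indexed modulo 3. Its *imbalance* is

$$I=\prod_i a_1(h_i,h_{i+1})-\prod_i a_1(h_{i+1},h_i).$$

This measures the violation of Kolmogorov's cycle criterion for reversibility. Such violations are what drives a Brownian ratchet.

**LEMMA 4.** *Suppose $\phi_1,\dots,\phi_d$ represent $f$. Let $\theta=\min\{1/d,\varepsilon\}/4$ and $\alpha=\theta^3/2$. From the features alone one can sample a polynomial list of rings such that, for every $D$, with probability at least $1-\delta$ some listed ring contains a good hypothesis or has imbalance at least $\alpha$.*

PROOF. Write $g^A$ for $g$ negated on $A\subseteq X$, and consider the ring $(g,g^A,-g)$. Put

$$p=P(g=f),\quad q=1-p,\quad u=P(x\in A,\ g=f),\quad v=P(x\in A,\ g\ne f).$$

By (2),

$$I=(1-u)(q+u)p-(1-v)(p+v)q=p\,u(p-u)-q\,v(q-v).$$

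Let $A=\{x:Mx=r\}$, where $M\in\mathbb F_2^{\ell\times n}$ and $r\in\mathbb F_2^\ell$ are uniform. The events $x\in A$ are pairwise independent and have probability $2^{-\ell}$.

*Case 1: $D(x)<\theta$ for all $x$.* Take $\ell=1$ and $g\in\{\pm\phi_i\}$ with $p-q\ge1/d$. Then $E[u(p-u)]\ge(p^2-\theta)/4$ and $E[v(q-v)]\le q^2/4$. Since $p^3-q^3=(p-q)(1-pq)\ge3\theta$, we get $E[I]\ge\theta/2$. As $I\le1/4$, it follows that $I\ge\theta/4\ge\alpha$ with probability at least $\theta$.

*Case 2: $D(x_0)\ge\theta$ for some $x_0$.* Let $g$ be the constant $f(x_0)$, and let $\ell=\lceil\log_2(16/\theta^3)\rceil$. By Markov's inequality, with probability at least $2^{-\ell-1}$ we have $x_0\in A$ and $D(A\setminus\{x_0\})\le\theta^3/8$. Assume this happens.

If $p-D(x_0)\ge\theta$, then $p\ge2\theta$, $u\ge\theta$ and $p-u\ge\theta/2$. Hence $I\ge\theta^3-\theta^3/8\ge\alpha$. Otherwise $(-g)^A$ has error at most $\theta+\theta^3/8\le\varepsilon$, so the ring built from $-g$ contains a good hypothesis.

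It therefore suffices to sample polynomially many sets $A$ for both values of $\ell$ and to combine each with every $g\in\{\pm1,\pm\phi_1,\dots,\pm\phi_d\}$. □

## 4. BIASED INITIALIZATION

We first simulate an SQ learner. Keeping its transcript in the genotype is Feldman's idea [9]. Here mutation cannot write the transcript, so we read it from the speed at which blocks of weights lose their bias. The readings are stabilized by randomly shifted rounding, as in [13].

The genotype will consist of blocks of length $L=\lceil W^{3/2}\rceil$, for a large integer $W$. Put $\Delta=W^{4/5}$. A genotype is *$\beta$-charged* if the sum of each block is within $\Delta$ of $\beta L$.

**LEMMA 5.** *Let $\mathcal A$ be an SQ learner for $C$ with error $\varepsilon$ and failure probability $\delta$ that makes $k/2$ queries of tolerance $\tau$. Let $\kappa=\min\{\varepsilon,\tau/2\}$ and $0<\beta<1$. For every $W$ exceeding a fixed polynomial in $k,1/\kappa,1/\beta,1/\delta$, one can efficiently sample a representation with $N=3kL$ weights such that, for all $f\in C$ and $D$, the following holds with probability at least $1-2\delta$.*

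*From every $\beta$-charged genotype, the $\kappa$-lifted process reaches a good hypothesis within $T=(k+1)W\le N$ generations with probability at least $1-\delta$.*

PROOF. **The representation.** For each $j\in\{1,\dots,k\}$ there is a *clock* block with sum $Y_j$, and there are two *probe* blocks with sums $Z_j,Z_j'$. Let $c=2\beta/(3k)$. Clock $j$ *has rung* if $Y_j\le\beta L-cjW$. The *stage* of a genotype is the least $j$ whose clock has not rung, or $k+1$ if all have rung.

Let $\eta=\kappa^5/42$, and let $G$ be the least power of two with $G\ge2k/\delta$. Choose independent uniform offsets $\omega_j\in\{0,1/G,\dots,1-1/G\}$. Define the readings and their rounded values by

$$r_j=\frac{Z_j+Z'_j-2Y_j}{2cW},\qquad v_j=\eta\lfloor r_j/\eta+\omega_j\rfloor.$$

The answer to query $i$ is $1-\hat a$, where $\hat a$ is computed from $(v_{2i-1},v_{2i})$ by Lemma 3.

In stage $j\in\{2i-1,2i\}$, the representation runs $\mathcal A$ on the first $i-1$ answers to obtain its next query $(A,y)$. Let $h$ be the constant $y$, and let $h'=h^A$. The numbers of $+1$ weights in the two probes of stage $j$, taken modulo 2, form a state in $\{0,1\}^2$. The hypothesis is the label of this state, under the first labeling if $j$ is odd and the second if $j$ is even. In stage $k+1$ the hypothesis is the output of $\mathcal A$.

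**The ideal transcript.** Define $\lambda_j$ and $v_j^*$ recursively. Let $\lambda_j$ be the stationary rejection rate of stage $j$, with lifted acceptance probabilities, when the earlier rounded values are $v_1^*,\dots,v_{j-1}^*$. Put $v_j^*=\eta\lfloor\lambda_j/\eta+\omega_j\rfloor$.

By (2), the lifted probability of moving from $h$ to $h'$ is $\max\{1-P(x\in A,f=y),\kappa\}$. By Lemma 3, all ideal answers are therefore correct up to $2\kappa\le\tau$. The resulting output of $\mathcal A$ is good with probability at least $1-\delta$.

Also, $\omega_j$ is independent of $\lambda_j$. So with probability at least $1-2k/G\ge1-\delta$, every $\lambda_j/\eta+\omega_j$ is at distance at least $1/G$ from the integers. Assume both events. Then

$$|r_j-\lambda_j|<\eta/G\quad\Longrightarrow\quad v_j=v_j^*. \tag{3}$$

For the analysis, let $H^*$ be the representation that uses the constants $v_j^*$ in place of the $v_j$. Its hypothesis depends only on the stage and on the parities of that stage's probes. We study the process for $H^*$ up to time $T$.

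Below, $O^*$ hides fixed polynomials in $k,1/\kappa,1/\beta$. An event is *typical* if its probability is at least $1-\delta/(10k)$ once $W$ exceeds a suitable polynomial. Every block sum stays within $\Delta+2T$ of $\beta L$. Hence, in a generation in which all flips in a block would be accepted, the expected change of its sum $Y$ is

$$-2Y/N=-c+O^*(W^{-1/2}). \tag{4}$$

By Azuma's inequality, a martingale with increments $O^*(1)$ typically stays within $\Delta$ of its initial value up to time $T$.

**The clocks.** A flip in clock $j$ can change the hypothesis only if it crosses that clock's threshold. Call the two values of $Y_j$ adjacent to this crossing *critical*. A flip proposed in the clock lowers $Y_j$ with probability $(1+Y_j/L)/2\ge1/2+\beta/4$.

From a critical value, $Y_j$ moves below both critical values within two generations with probability at least $\kappa/(6k)^2$. By the gambler's ruin estimate, it then does not return before time $T$ with probability at least $\beta/2$. The probability of more than $\Delta$ critical generations is thus at most $(1-\kappa\beta/(72k^2))^{\lfloor\Delta/2\rfloor}$. In all other generations (4) applies. So, typically,

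$$Y_j(t)=\beta L-ct+O^*(\Delta)\quad\text{for all }t\le T. \tag{5}$$

If (5) holds for all clocks, the stage equals $j$ throughout $[(j-1)W+O^*(\Delta),\ jW-O^*(\Delta)]$. It differs from $j$ outside $[(j-1)W-O^*(\Delta),\ jW+O^*(\Delta)]$. At time $T$ it equals $k+1$.

**The probes.** Outside stage $j$, every flip in its probes is accepted. In stage $j$, let $\operatorname{rej}(s)$ be the probability that a flip in these probes is rejected when their parity state is $s$. Acceptance does not depend on the sign of the chosen weight. The expected change of $Z_j+Z_j'$ in generation $t$ is therefore

$$-2c+2c\,\mathbf 1[\text{stage}=j]\operatorname{rej}(s_t)+O^*(W^{-1/2}). \tag{6}$$

In stage $j$, the state $s_t$ follows a lazy version of the four-state chain of Section 3, with hitting times $O^*(1)$. Lemma 2 gives a function $\psi=O^*(1)$ such that the terms

$$\mathbf 1[\text{stage}=j]\,\big(\psi(s_{t+1})-\psi(s_t)+\operatorname{rej}(s_t)-\lambda_j\big)$$

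are martingale differences. Under (5), all but $O^*(\Delta)$ generations of stage $j$ form one interval, on which the $\psi$-terms telescope. So, typically, the sum of $\operatorname{rej}(s_t)$ over stage $j$ is $W\lambda_j+O^*(\Delta)$. Together with (5), (6) and Azuma's inequality, this gives

$$r_j(t)=\lambda_j+O^*(W^{-1/5})\quad\text{for }jW-O^*(\Delta)\le t\le T.$$

**Conclusion.** All these typical events hold together with probability at least $1-\delta$. Consider a genotype visited at time $t$, or a neighbor of it, and any $j$ smaller than its stage. Then $t\ge jW-O^*(\Delta)$ by (5), so (3) applies when $W$ is large. Thus the actual representation agrees with $H^*$ on every parent and offspring of the run. Driven by the same random choices, the two processes coincide. At time $T$ their hypothesis is the good output of $\mathcal A$. □

**THEOREM 6.** *Fix $0<\beta<1$. A class is GP-learnable with fresh samples and bias $\beta$ if and only if it is SQ learnable. Sample size $z=1$ suffices.*

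PROOF. By Hoeffding's inequality, the initial genotype fails to be $\beta$-charged with probability at most $6k\exp(-\Delta^2/(2L))$. This is at most $\delta$ for large $W$. Lemma 5 then shows that SQ learnable classes are GP-learnable.

The converse is a standard simulation (compare [4, 9]). In each generation, two queries of tolerance $\delta/(zT)$ determine the law of the variable $\xi$ in Lemma 1 up to total variation $O(\delta/(zT))$. Sampling from this estimate simulates the whole run up to total variation $O(\delta)$. We estimate the error of each visited hypothesis to within $\varepsilon$ and return the best, which has error at most $3\varepsilon$. □

## 5. UNIFORM INITIALIZATION

We now turn to the setting of [15]. The lower bound holds for representations of any size. It also holds for every *symmetric* mutation operator, meaning that the probabilities of mutating $w$ to $w'$ satisfy $M(w,w')=M(w',w)$. In particular, it covers the variants with several simultaneous flips proposed in [15].

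**THEOREM 7.** *Consider uniform initialization, fresh samples of size $z$, and a symmetric mutation operator. Let $\rho=E_w|\operatorname{cor}(h_w)|$ for uniform $w$. The probability of reaching error at most $1/4$ within $T$ generations is at most $2z(T+1)^2\rho$.*

PROOF. Let $\mu$ be the uniform distribution on genotypes and $P$ the transition matrix. By symmetry,

$$(\mu P)(w)-\mu(w)=\sum_{w'}\mu(w)M(w,w')\big(a_z(h_{w'},h_w)-a_z(h_w,h_{w'})\big).$$

We have $|\operatorname{err}(h)-\operatorname{err}(h')|\le(|\operatorname{cor}(h)|+|\operatorname{cor}(h')|)/2$, and the offspring of a uniform genotype is uniform. Lemma 1 thus gives $\|\mu P-\mu\|_1\le z\rho$. Since $P$ does not increase $\ell_1$ distances, $\|\mu P^t-\mu\|_1\le tz\rho$.

By Markov's inequality, genotypes with error at most $1/4$ have $\mu$-measure at most $2\rho$. Their probability at time $t$ is therefore at most $2\rho+tz\rho/2$. Summing over $0\le t\le T$ proves the claim. □

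The next lemma is a form of the known duality between correlation and margin [12, 9]; see also [7].

**LEMMA 8.** *Let $\Phi$ be a distribution on hypotheses. Suppose that, for the target $f$, we have $E_{\phi\sim\Phi}|\operatorname{cor}(\phi)|\ge\gamma$ under every $D$. Then $d\ge2(n+\ln(1/\delta))/\gamma^2$ independent draws from $\Phi$ represent $f$ with probability at least $1-\delta$.*

PROOF. By the minimax theorem there are numbers $b(\phi)\in[-1,1]$ with $f(x)E_\phi[b(\phi)\phi(x)]\ge\gamma$ for all $x$. Given $\phi_i$, choose $v_i\in\{-1,1\}$ with mean $b(\phi_i)$. By Hoeffding's inequality, (1) fails at a given $x$ with probability at most $e^{-d\gamma^2/2}$. A union bound over $X$ finishes the proof. □

**THEOREM 9.** *A class is GP-learnable with fresh samples and uniform initialization if and only if it is a large-margin class. Sample size $z=1$ suffices. Moreover, with probability at least $1-\delta$ over the representation, the expected learning time is then polynomial from every initial genotype.*

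PROOF. Suppose $C$ is GP-learnable, and take $\varepsilon=\delta=1/4$. Let $\Phi$ be the distribution of $h_w$ for a sampled representation and a uniform genotype. By Theorem 7, Lemma 8 applies to every $f\in C$ with $\gamma=1/(4z(T+1)^2)$. Hence $C$ is a large-margin class.

Conversely, suppose the sampled features represent $f$. Under every distribution, statistical queries can find a signed feature with correlation at least $1/(2d)$. Distribution-free weak SQ learning implies SQ learning to any accuracy [3], so $C$ has an SQ learner $\mathcal A$.

Take $\kappa$ from Lemma 5. Take $\alpha$ and the list of rings from Lemma 4, and pad the list to a polynomial length $2^b$. Put

$$\beta^*=\alpha\kappa/120,$$

and let $H$ be the representation of Lemma 5 for bias $\beta^*$ and a sufficiently large polynomial $W$. We condition on the success of these random constructions, which has probability $1-O(\delta)$.

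The new genotype has $N'=N+b+2$ weights. These are the $N$ weights of $H$, called the *memory*, then $b$ weights that select a ring, and two *mode* weights. Let $U$ be the number of $+1$ weights in the memory. The hypothesis is given by the following table.

| mode weights | hypothesis |
|---|---|
| $(-1,\pm1)$ | the constant $1$ |
| $(+1,-1)$ | member $U\bmod3$ of the selected ring |
| $(+1,+1)$ | $H$ applied to the memory |

We divide the run of the $\kappa$-lifted process into attempts, each with three phases. We show that from any genotype an attempt succeeds with inverse polynomial probability. Implement acceptance by comparing a fresh uniform number in $[0,1]$ with the acceptance probability. To *force* a flip means that the desired weight is chosen and this number is at most $\kappa$. This has probability $\kappa/N'$, independently of the genotype.

**Phase 1: mixing.** Force at most two flips to set the mode to $(-1,-1)$. Then follow the process for an independent Poisson number of generations with mean $N'\ln N'$. Each weight is chosen an independent Poisson number of times with mean $\ln N'$.

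With probability $N'^{-2}$, neither mode weight is chosen. In that case all flips are accepted, and each other weight changes sign independently with probability $(1-N'^{-2})/2$. Every assignment to these weights then has at least half of its uniform probability. At the cost of a factor $1/2$, we may therefore take them to be uniform.

With probability at least $2^{-b}$, the selected ring is one promised by Lemma 4. If it contains a good hypothesis, $U$ has the corresponding residue with probability at least $1/4$, and one forced flip completes the attempt. Otherwise its imbalance is at least $\alpha$, and by (2) lifting does not alter its acceptance probabilities. By Chebyshev's inequality, $|U-N/2|\le\sqrt N$ with probability at least $3/4$. Force the mode to $(+1,-1)$.

**Phase 2: charging.** Suppose for now that only memory weights are chosen. If increases and decreases of $U$ were each proposed with probability $1/2$, then $U\bmod3$ would be a three-state Markov chain. By the Markov chain tree theorem, its stationary net flow across each edge is $I/(8Z)$, where $Z\le9/4$ is the sum of the nine rooted tree weights. The stationary drift of $U$ would thus be

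$$J=3I/(8Z)\ge\alpha/6.$$

Hitting times in this chain are at most $2/\kappa$. Lemma 2 gives a function $\psi$ with $|\psi|\le2/\kappa$ such that $V=U+\psi(U\bmod3)$ would have drift exactly $J$ in every state. The increments of $V$ are at most $5/\kappa$ in absolute value.

In fact, an increase is proposed with probability $1-U/N$. While $|U-N/2|\le\beta^*N$, this changes the drift of $V$ by at most $10\beta^*/\kappa=\alpha/12$. The drift is therefore at least $\alpha/12\ge10\beta^*$.

Stop when $U$ reaches $U^*=\lceil(1+\beta^*)N/2\rceil$ or falls below $N/2-\beta^*N$. By Azuma's inequality, for large $W$ the martingale part of the stopped process stays within $\beta^*N/4$ for $N$ generations with probability at least $1/2$. On this event the lower exit is impossible, and so is running for $N$ generations without stopping. Hence $U^*$ is reached.

Both the initial distribution and the dynamics of this phase are invariant under permutations of the memory. On reaching $U^*$, the memory is therefore uniform among strings with $U^*$ positive weights. By Hoeffding's inequality for sampling without replacement, it is $\beta^*$-charged with probability at least $1/2$. Requiring that only memory weights are chosen for at most $N$ generations multiplies the probability by at least $(N/N')^N\ge e^{-b-2}$.

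**Phase 3: learning.** Force the mode to $(+1,+1)$, and again require that only memory weights are chosen. By Lemma 5, a good hypothesis is reached within $N$ further generations with probability at least $e^{-b-2}(1-\delta)$.

As $2^b$ is polynomial, the product of all these probabilities is inverse polynomial. We abandon an attempt when a required event fails. Each attempt has expected length $O(N'\log N')$ from every starting point, so the expected learning time is polynomial. Markov's inequality gives the required bound in probability. □

**COROLLARY 10.** *With fresh samples and uniform initialization, the following hold.*

1. *The GP-learnable classes strictly contain the classes that are evolvable distribution-independently with Boolean loss in Valiant's model.*
2. *For every distribution on representations and every symmetric mutation operator, reaching error $1/4$ with probability $1/2$ on all targets and distributions requires $zT=2^{\Omega(n^{1/3})}$ for decision lists and $zT=2^{\Omega(n)}$ for halfspaces.*

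PROOF. An evolvable class has an efficient learner that makes only correlational queries $E_D[f\chi]$ with $|\chi|\le1$ [9]. Say it makes $k$ queries of tolerance $\tau\le1/2$ and achieves error $1/4$ with probability $1/2$. Run it with all answers equal to zero, and compare this with the valid oracle that answers zero whenever it may. If the run with that oracle succeeds, then a query or the output of the all-zero run has absolute correlation at least $\tau$.

Choose one of these $k+1$ functions at random, and make it Boolean by comparing it with a uniform threshold in $[-1,1]$. Lemma 8 applies with $\gamma=\tau/(2k+2)$. So the class is a large-margin class.

A conjunction of $j$ literals, each written with values $\pm1$, is the sign of their sum minus $j-1$. It is represented by two copies of each variable and $2n$ copies of the constant 1. Conjunctions are thus a large-margin class, but they are not learnable distribution-free from correlational queries [11]. Theorem 9 now gives the first claim.

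For the second, both classes have $2^{O(n^2)}$ members. Theorem 7 and Lemma 8, with a union bound over the targets, give a single list of $d=O(n^2z^2(T+1)^4)$ features representing all of them. This embeds the class into unit-norm halfspaces with margin at least $1/d$. The best possible margins are $2^{-\Omega(n^{1/3})}$ for decision lists [6] and $2^{-\Omega(n)}$ for halfspaces [12, 19]; see [7] for this formulation. □

The first separation is not caused by our use of hitting times, since a correlational learner can test every visited hypothesis. It arises because parent and offspring are compared on the same example. By (2), the outcome then depends on more than their two error rates.

## 6. FIXED TRAINING SETS

On a fixed training set, the number of mistakes never increases, so there is no ratchet. We instead make each step of a computation permanent by coupling it to the correction of one training example.

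**THEOREM 11.** *Fix $0\le\beta<1$. A class is GP-learnable with a fixed training set and bias $\beta$ if and only if it is PAC learnable.*

PROOF. Running Algorithm 1 and validating the visited hypotheses is a PAC learning algorithm. This proves one direction.

For the other, let $\zeta$ be the largest power of $1/2$ with $\zeta\le\varepsilon\delta/4$, and let $\varepsilon_1=\zeta^2/(4(n+2))$. Let $\mathcal L$ be a PAC learner that uses $m_0$ examples to achieve error $\varepsilon_1$ with failure probability $\delta$. The training set has size $z=m$, a sufficiently large polynomial.

**Buckets.** Let $B$ be the least power of two with $B\ge m^2/\delta$. Choose an $m$-wise independent uniform hash function $\pi:X\to\{1,\dots,B\}$, and call its fibers *buckets*. Independently, make each bucket a *reserve* bucket with default label $+1$ with probability $\zeta$, a reserve bucket with default label $-1$ with probability $\zeta$, and *ordinary* otherwise.

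Let $X_0$ be the union of the ordinary buckets. Let $s$ be the number of distinct training inputs, and let $S_0$ be the set of distinct training examples with inputs in $X_0$. A reserve bucket is *useful* if it contains a training input whose label differs from the default. With probability $1-O(\delta)$, all of the following hold.

- Distinct training inputs lie in distinct buckets, by a union bound.
- $D(X\setminus X_0)\le\varepsilon/2$, by Markov's inequality.
- If $s\ge\sqrt m$, then $|S_0|\ge s/2$ and at least $\zeta s/2$ buckets are useful, by Chernoff bounds.
- If $s<\sqrt m$, then the inputs absent from the training set have total mass at most $\varepsilon/2$.

For the last item, there are at most $m^{\sqrt m}$ choices of $\lfloor\sqrt m\rfloor$ sample positions. If the inputs at the chosen positions miss mass greater than $\varepsilon/2$, all remaining examples repeat those inputs with probability at most $e^{-\varepsilon m/4}$. We assume these four properties from now on.

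**Learning from disjointness queries.** Suppose $s\ge\sqrt m$. We describe an algorithm $\mathcal B$ that asks questions of the form "is $Q\cap S_0=\emptyset$?", where $Q\subseteq X\times\{-1,1\}$ is given by a circuit.

By binary search on $(\pi(x),x,y)$, it first extracts the $m_0$ examples of $S_0$ with the smallest hash values. Each takes $\log_2B+n+1$ queries. The hash order on $S_0$ is uniform, so these examples are within total variation $m_0^2/|S_0|\le\delta$ of independent uniform draws from $S_0$. It runs $\mathcal L$ on them. With probability $1-O(\delta)$, the resulting hypothesis $g$ misclassifies at most $\varepsilon_1s$ elements of $S_0$.

Next it queries $Q_g=\{(x,y):y\ne g(x)\}$. If the answer is *no*, it finds a misclassified example with $n+1$ queries, corrects $g$ at that input, and repeats. It stops at the answer *yes*. The total number of queries is at most

$$m_0(\log_2B+n+1)+(n+2)\varepsilon_1s+1\le\zeta s/2. \tag{7}$$

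The final $g$ generalizes by the usual argument for sample compression with exceptions [17, 5]. Fix all random choices of the construction. Then $g$ is determined by the examples at a sequence of $m_0$ sample positions and at a set of at most $\varepsilon_1m$ further positions. It is correct on all training examples in $X_0$. The probability that it nevertheless errs on a subset of $X_0$ of mass greater than $\varepsilon/2$ is at most

$$m^{m_0}(e/\varepsilon_1)^{\varepsilon_1m}e^{-\varepsilon m/4}\le m^{m_0}e^{-\varepsilon m/8}\le\delta.$$

Here we used $\varepsilon_1\ln(e/\varepsilon_1)\le2\sqrt{\varepsilon_1}\le\varepsilon/8$. We may thus assume that every hypothesis agreeing with the final $g$ on $X_0$ is good.

**The representation.** A *register* of size $2^r$ consists of weights indexed by $\mathbb F_2^r$. Its value is the sum of the indices of its $-1$ weights. A random flip in a register proposes a uniform value, independently of the past.

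For $\beta=0$, the initial values are independent and uniform. For $\beta>0$, each nontrivial character of the value of a register of size $R$ has mean $\beta^{R/2}$. For the sizes below, the initial values are then jointly within total variation $\delta$ of uniform. So we assume that they are uniform.

Let $G\ge m/\delta$ be a sufficiently large, polynomially bounded power of two. We use the following registers.

- Each ordinary bucket has a *table register* of size $G^3$. Half of its values show the label $+1$, and half show $-1$.
- Each of $m$ *cells* has an *answer register* of size $G^2$. One value shows *no*, $G$ values show *yes*, and the others are blank.
- Each cell also has a *lock register*. Let $N_0$ be the total size of all table and answer registers. Each pair of an answer and a reserve bucket is shown by $GN_0$ values, and the other values are blank. The size is the least power of two that is at least $2BG^3N_0$. Thus at most a fraction $G^{-2}$ of the values is nonblank.

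A cell is *closed* if all earlier cells are closed, its answer register shows an answer $a$, and its lock shows $(a,b)$ for some bucket $b$. It then *names* $b$. All other cells are *open*. The hypothesis is defined as follows.

- On a reserve bucket, output the default label, negated if exactly one closed cell names the bucket.
- For $x\in X_0$, let $y$ be the label in its table register. If the first open cell shows *yes*, let $Q$ be the next query of $\mathcal B$ after the answers in the closed cells, and output $-y$ if $(x,y)\in Q$. In all other cases output $y$. If $\mathcal B$ has no next query, take $Q=\emptyset$.

**A typical run.** Fix the training set and the construction. This determines the correct answers to the queries of $\mathcal B$. We generate the run from a schedule, which says which register is chosen in each generation, and from an independent sequence of uniform values for each register. That sequence consists of the register's initial value followed by its proposed values.

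Let $t_0=0$. Let $t_i$ be the first generation after $t_{i-1}$ in which the value proposed for answer register $i$ shows either *no* or the correct answer to query $i$. This time depends only on the schedule and the sequences of answer registers $1,\dots,i$. Also $E[t_i-t_{i-1}]\le N$. We exclude the following events, for every relevant $i$.

1. Some occupied ordinary bucket has not been proposed its correct label before the first nonblank proposal for answer register 1. This has probability at most $4m/G^2$.
2. The answer proposed at time $t_i$ is wrong. This has probability at most $1/(G+1)$.
3. At time $t_{i-1}$, the latest value in the sequence of answer register $i$ is nonblank. This has probability at most $2/G$.
4. At a nonblank proposal for answer register $i$ in $(t_{i-1},t_i]$, the latest value in the sequence of lock $i$ is nonblank. The expected number of such proposals is at most $G+1$, and their times are independent of the lock's sequence. So this has probability at most $2/G$.

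At first, answer register 1 is blank. Correct table labels on occupied buckets are accepted, and changes to wrong labels are rejected. By item 1, the table becomes correct on $S_0$ within an expected $N$ generations. If $s<\sqrt m$, the hypothesis is now good. So assume $s\ge\sqrt m$.

Call a cell *secured* if it is closed, shows the correct answer, and names a useful bucket that no other cell names. We show by induction that the cells become secured in order, and that cell $i$ is secured before any table or answer register is chosen after time $t_i$. As part of the induction, cell $i$ is open before time $t_i$. Changes to answer register $i$ before $t_{i-1}$, and to lock $i$ before $t_i$, are then ties. Until those times these registers hold the latest values of their sequences, so items 3 and 4 describe their actual contents.

We first check that secured cells stay secured. Suppose cells $1,\dots,i-1$ are secured, cell $i$ is open or names an unoccupied bucket, later cells are open, and the hypothesis is correct on $S_0$. A mutation in a cell $j<i$ that destroys this property either opens cell $j$, or moves it to a bucket that is not useful or is already named. It loses the examples in the old bucket of cell $j$ and corrects no example. It is therefore rejected.

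**Phase 1: obtaining answer $i$.** Cells $1,\dots,i-1$ are secured, and answer register $i$ is blank by item 3. The hypothesis equals the table on $X_0$, so the table stays correct. By item 4, a nonblank proposal for answer register $i$ does not close the cell. Proposing *yes* makes the hypothesis err on exactly the examples $Q\cap S_0$ of $S_0$. It is accepted if and only if it is the correct answer. Proposing *no* is a tie. Thus the first accepted nonblank proposal occurs at time $t_i$, and it is correct by item 2.

**Phase 2: securing cell $i$.** Consider the following generations for as long as only lock registers are chosen. Answer register $i+1$ is blank by item 3. The hypothesis is therefore correct on $S_0$, whether cell $i$ is open or closed.

Closing cell $i$ on an unoccupied bucket is a tie. Closing it on a bucket named by an earlier cell, or on an occupied bucket that is not useful, is rejected. Closing it on an unnamed useful bucket is accepted and secures it.

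By (7), an unnamed useful bucket is always available. A securing proposal thus has probability at least $GN_0/N$ in each generation, while a table or answer register is chosen with probability $N_0/N$. The securing proposal comes first with probability at least $1-1/G$. This completes the induction.

The total probability of the excluded events is $O(m/G)=O(\delta)$. The last query is $Q_g$ for the final $g$, and its answer is *yes*. When that answer is accepted, the hypothesis equals $g$ on all of $X_0$, so it is good. By Markov's inequality, this happens within $mN/\delta$ generations with probability $1-O(\delta)$. □

Decision lists are SQ learnable, while parities are PAC learnable but not SQ learnable [14]. Together with Corollary 10, this proves the strict inclusions stated in the introduction. In particular, single weight flips learn parities under every distribution when the training set is kept. No representation achieves this when the set is redrawn in each generation.

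## 7. STRAIGHT-LINE PROGRAMS

So far, the gates of $H$ were exempt from mutation. We now show that it is enough to fix the shape of a program.

A *signed program* computes modulo 3 from the terminals $x_1,\dots,x_n,1$. Each line has the form

$$r\leftarrow u\,r'+u'\,r''\qquad\text{or}\qquad r\leftarrow u\,r'r'',$$

where $r',r''$ are terminals or results of earlier lines. Every coefficient is a separate ±1 weight, initialized and mutated by Algorithm 1. The program predicts $+1$ if and only if its last result is nonzero.

**THEOREM 12.** *The characterizations in Theorems 6, 9 and 11 remain true if representations must be signed programs.*

PROOF. Signed programs are representations, so only the positive directions need proof. Take a representation $H$ that learns within $T$ generations with bias $\beta^2$. Write it with AND and NOT gates, and encode *true* by a nonzero value.

A weight $w_i$ of $H$ is simulated by the line $u_i\cdot1+u_i'\cdot1$, which is nonzero if and only if $u_iu_i'=1$. We identify $w_i$ with $u_iu_i'$, which initially has mean $\beta^2$. An AND gate is a product. A NOT gate with input $r$ is the product of $\ell$ lines $e_jr+e_j'\cdot1$. This product is nonzero if $r=0$. It is zero for both $r=1$ and $r=-1$, provided the products $e_je_j'$ take both signs. In that case we call the gate *intact*.

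While all NOT gates of parent and offspring are intact, the program computes $H$. Flips of the $u_i,u_i'$ then simulate Algorithm 1 on $H$, and all other flips are ties.

Consider the process in which all these other flips are applied unconditionally. Given the chosen positions, its weights are independent with means $\pm\beta$. A given gate therefore fails to be intact at a given time with probability at most $2((1+\beta^2)/2)^\ell$.

The program has $M=O(\ell|H|)$ weights, where $|H|$ counts gates and inputs. By Markov's inequality, $MT/\delta$ generations contain $T$ simulated ones with probability at least $1-\delta$. For a suitable $\ell=O(\log(|H|T/\delta))$, a union bound shows that all gates stay intact during this time with probability at least $1-\delta$. □

## 8. CONCLUSIONS

For distribution-free learning of Boolean functions, we have characterized what the hill climber of [15] can learn with any efficient representation. The simplicity of its mutation operator is no barrier to full PAC learning. Its limits come from two other choices. Redrawing the sample in each generation restricts it to statistical queries, and starting from the uniform distribution then restricts it to large margins.

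The limitations apply to every representation, including natural ones. The positive results use representations built for the purpose, and their polynomials have high degree. For fresh samples they use $z=1$. Larger polynomial samples add no power, but we have not shown that every prescribed sample size retains it. It also remains open whether the characterizations carry over to operators that change the shape of the program, such as subtree mutation and crossover.
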